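# A SHORT PROOF OF THE EQUIVALENCE OF SIMPLER BLOCK GMRES AND BLOCK GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhong proved that, in exact arithmetic and in the absence of rank deficiency, Simpler Block GMRES and Block GMRES construct the same matrix-valued polynomials. Under the same assumptions, we derive this theorem from a single Pythagorean identity for polynomial coefficients. The identity gives at once the optimality of the simpler algorithm and the uniqueness of the optimal polynomial. We also obtain their bound on the condition number of the basis from the area of a parallelogram. This argument needs no lemmas and avoids an incorrect intermediate inequality in the original proof.

**Key words.** linear systems, block methods, GMRES, Simpler GMRES, matrix-valued polynomials, condition number

**AMS subject classifications.** 65F10

## 1. Introduction

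Consider the system

$$AX=B,$$

where $A\in\mathbb R^{n\times n}$ is nonsingular and $B\in\mathbb R^{n\times p}$. Let $X_0$ be an initial guess and $R_0=B-AX_0$. After $m$ steps, Block GMRES [9] returns an approximation

$$X_0+\sum_{i=0}^{m-1}A^iR_0C_i,\qquad C_i\in\mathbb R^{p\times p},$$

whose residual has the least possible Frobenius norm.

This property can be expressed with polynomials [7]. For $F(z)=\sum_i z^iD_i$ with $p\times p$ coefficients, put

$$F(A)\circ R_0=\sum_i A^iR_0D_i .$$

Let $\mathcal P_m$ be the set of such polynomials of degree at most $m$ with $F(0)=I_p$. The Block GMRES polynomial $\Phi_m(z)=I_p-\sum_{i=0}^{m-1} z^{i+1}C_i$ belongs to $\mathcal P_m$ and satisfies

$$\|\Phi_m(A)\circ R_0\|_F\le\|\Phi(A)\circ R_0\|_F\qquad\text{for all }\Phi\in\mathcal P_m. \tag{1.1}$$

We use nothing else about Block GMRES.

Walker and Zhou [10] introduced Simpler GMRES, in which the Arnoldi process starts from $AR_0$. Liu and Zhong [5] extended it to blocks. Their main result [5, Theorem 3.1] is that, when no rank deficiency occurs, the simpler algorithm also constructs $\Phi_m$. They attribute the case $p=1$ to [4].

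Their proof uses vectorization and Kronecker products. With that notation removed, it becomes the standard least squares argument, which is the simplest earlier proof known to us. Writing $K_m=(R_0,AR_0,\dots,A^{m-1}R_0)$, its steps are as follows.

1. The Arnoldi blocks span the range of $AK_m$, so the simpler residual is orthogonal to this range.
2. By the projection theorem, the Block GMRES residual is also orthogonal to it.
3. The difference of the residuals lies in the range, so it vanishes.
4. The matrix $AK_m$ has full column rank, so the polynomials agree.

We instead expand the difference of the two *polynomials* in the polynomials generated by the Arnoldi recurrence. This expansion takes the place of step 1. One application of Pythagoras' theorem then replaces steps 2–4, and the matrix $K_m$ never enters the proof.

The ingredients are classical. Expansion in orthonormal polynomials is the usual way to solve extremal problems of this kind; see Szegő [8, Chapter III]. The correspondence between block Arnoldi bases and orthonormal matrix polynomials is developed by Rinelli and Vandebril [6], and algebraic properties of Block GMRES are studied in [1, 7]. Our contribution is the arrangement of the argument. Since the theorem is elementary, the saving is necessarily modest.

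The saving is larger for the other theorem of [5], a bound on the condition number of the basis, whose original proof uses two lemmas and an explicit block inverse. For $p=1$, the bound is due to Walker and Zhou [10], and Liesen, Rozložník and Strakoš [3] gave exact relations between the residual norm and the singular values of the basis. Our proof reduces the block case to a two-column form of such a relation. Stability of simpler methods has been studied further in [2, 11], and we claim no priority for the refinements in Remark 3.3.

Section 2 recalls the algorithm, Section 3 proves both theorems, and Section 4 gives an example. Arithmetic is exact throughout. We write $\sigma_{\max}$ and $\sigma_{\min}$ for the extreme singular values of a matrix, $\kappa=\sigma_{\max}/\sigma_{\min}$ for its condition number, and $\|\cdot\|_2$ for the Euclidean and spectral norms.

## 2. Simpler Block GMRES

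One cycle of the method of [5], without stopping tests, is as follows.

**ALGORITHM 2.1** (Simpler Block GMRES).

(i) Set $V_0=R_0$.

(ii) For $j=1,\dots,m$:

- Set $T_{ij}=V_i^TAV_{j-1}$ for $1\le i<j$, and compute the thin QR factorization
$$V_jT_{jj}=AV_{j-1}-\sum_{i=1}^{j-1}V_iT_{ij}. \tag{2.1}$$
- Set $S_j=V_j^TR_{j-1}$ and $R_j=R_{j-1}-V_jS_j$.

(iii) Let $T_m=(T_{ij})$ be block upper triangular and let $W_m=(S_1^T,\dots,S_m^T)^T$. Set
$$X_m=X_0+(V_0,\dots,V_{m-1})T_m^{-1}W_m .$$

As in [5, Section 2], we assume that no rank deficiency occurs, that is, $T_{11},\dots,T_{mm}$ are nonsingular. Without this assumption, step (iii) is not defined.

By construction, $U_j=(V_1,\dots,V_j)$ has orthonormal columns. The $j$th update removes the component of the residual along $V_j$, and later updates do not restore it. Hence

$$R_j=R_0-\sum_{i=1}^jV_iS_i,\qquad U_j^TR_j=0\qquad(1\le j\le m). \tag{2.2}$$

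Relation (2.1) says that $A(V_0,\dots,V_{m-1})=U_mT_m$, so $R_m=B-AX_m$.

The polynomial constructed by the algorithm is obtained by replacing $R_0$ with $I_p$ and $A$ with $z$ in these recurrences:

$$\Theta_0=I_p,\qquad \Theta_j=\Big(z\Theta_{j-1}-\sum_{i=1}^{j-1}\Theta_iT_{ij}\Big)T_{jj}^{-1},\qquad \Psi_m=I_p-\sum_{j=1}^m\Theta_jS_j. \tag{2.3}$$

Thus $V_j=\Theta_j(A)\circ R_0$ and $R_m=\Psi_m(A)\circ R_0$. For $j\ge1$, the recurrence shows that $\Theta_j$ has no constant term, has degree $j$, and has the nonsingular leading coefficient $T_{11}^{-1}\cdots T_{jj}^{-1}$. In particular, $\Psi_m\in\mathcal P_m$.

## 3. A comparison with Block GMRES

We begin with the main theorem of [5].

**THEOREM 3.1.** *Suppose that Block GMRES and Simpler Block GMRES both take $m$ steps from $X_0$, with $T_{11},\dots,T_{mm}$ nonsingular. Then $\Phi_m=\Psi_m$.*

*Proof.* The difference $\Phi_m-\Psi_m$ has degree at most $m$ and no constant term. Cancelling its terms of degree $m,\dots,1$ in turn with $\Theta_m,\dots,\Theta_1$, we can write

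$$\Phi_m=\Psi_m+\sum_{j=1}^m\Theta_jF_j,\qquad F_j\in\mathbb R^{p\times p}.$$

Since the $V_j$ are orthonormal and orthogonal to $R_m$,

$$\|\Phi_m(A)\circ R_0\|_F^2=\Big\|R_m+\sum_{j=1}^mV_jF_j\Big\|_F^2=\|R_m\|_F^2+\sum_{j=1}^m\|F_j\|_F^2. \tag{3.1}$$

By (1.1) with $\Phi=\Psi_m$, the left side is at most $\|R_m\|_F^2$. Hence every $F_j$ is zero. □

The proof does not assume that Simpler Block GMRES minimizes the residual. It establishes this, since (3.1) holds with any member of $\mathcal P_m$ in place of $\Phi_m$ and so identifies $\Psi_m$ as the unique minimizer. Equal polynomials give equal residuals, and hence equal iterates because $A$ is nonsingular. The agreement therefore persists through restarts, provided that no cycle meets a rank deficiency.

We turn to the normalized basis

$$P_m=(R_0/\beta,V_1,\dots,V_{m-1}),\qquad \beta=\|R_0\|_F.$$

Since $A(V_0,\dots,V_{m-1})=U_mT_m$ has full column rank, so does $P_m$. By (2.2), so does $R_{m-1}$. The following theorem contains [5, Theorem 3.4].

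**THEOREM 3.2.** *Suppose that $T_{11},\dots,T_{mm}$ are nonsingular, and let $\sigma=\sigma_{\min}(R_{m-1})/\beta$. Then*

$$\kappa(P_m)\le\frac2\sigma\le 2p^{1/2}\kappa(R_{m-1})\frac{\|R_0\|_F}{\|R_{m-1}\|_F}.$$

*Proof.* The second inequality is a restatement of $\|R_{m-1}\|_F\le p^{1/2}\sigma_{\max}(R_{m-1})$. For the first, put $N=R_0/\beta$, so that $\|N\|_2\le1$. If $m=1$, then $\kappa(P_1)=\|N\|_2/\sigma\le1/\sigma$. Now let $m\ge2$ and $U=U_{m-1}$, so that $P_m=(N,U)$.

Write a unit right singular vector for $\sigma_{\min}(P_m)$ as $(ax^T,by^T)^T$, where $x\in\mathbb R^p$ and $y\in\mathbb R^{(m-1)p}$ are unit vectors and $a^2+b^2=1$. The two-column matrix $Q=(Nx,Uy)$ represents the restriction of $P_m$ to a plane containing this singular vector. Hence

$$\sigma_{\min}(Q)=\sigma_{\min}(P_m),\qquad \sigma_{\max}(Q)\le\sigma_{\max}(P_m).$$

The product of the singular values of $Q$ is the area of the parallelogram spanned by its columns. The base $Uy$ has length one. The height is at least the distance from $Nx$ to the range of $U$, which by (2.2) equals $\|R_{m-1}x\|_2/\beta\ge\sigma$. Therefore $\sigma_{\max}(P_m)\sigma_{\min}(P_m)\ge\sigma$, and

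$$\kappa(P_m)\le\frac{\|P_m\|_2^2}{\sigma}=\frac{\|NN^T+UU^T\|_2}{\sigma}\le\frac2\sigma. \qquad\square \tag{3.2}$$

**REMARK 3.3.** Under the same assumptions and for $m\ge2$, one has more precisely

$$\frac1\sigma\le\kappa(P_m)\le\frac{1+\sqrt{1-\sigma^2}}{\sigma}. \tag{3.3}$$

Indeed, (2.2) gives $\|U^TNx\|_2^2=\|Nx\|_2^2-\|R_{m-1}x\|_2^2/\beta^2\le1-\sigma^2$ for every unit vector $x$. The matrix $P_m^TP_m$ is the sum of its block diagonal part, of norm one, and its off-diagonal part, of norm $\|U^TN\|_2$. Thus $\|P_m\|_2^2\le1+\sqrt{1-\sigma^2}$, and (3.2) gives the upper bound.

For the lower bound, choose a unit vector $x$ with $\|R_{m-1}x\|_2=\beta\sigma$. The vector $(x^T,-(U^TNx)^T)^T$ has length at least one, and $P_m$ maps it to $R_{m-1}x/\beta$. Hence $\sigma_{\min}(P_m)\le\sigma$, while $\sigma_{\max}(P_m)\ge\|U\|_2=1$.

## 4. An example

The following example shows that the constant in Theorem 3.2 is best possible. It also exhibits the incorrect step in the original proof of that theorem.

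**EXAMPLE 4.1.** Let $n=m=2$ and $p=1$. For $c,s>0$ with $c^2+s^2=1$, take

$$A=\begin{pmatrix}c&s\\-s&c\end{pmatrix},\qquad R_0=\begin{pmatrix}c\\s\end{pmatrix}.$$

With positive diagonal entries in the QR factorizations, we find $V_1=(1,0)^T$, $R_1=(0,s)^T$, $T_{11}=1$ and $T_{22}=s$. In particular, $\beta=1$ and $\sigma=s$. The eigenvalues of $P_2^TP_2$ are $1\pm c$, so

$$\kappa(P_2)=\frac{1+c}{s}.$$

The upper bound in (3.3) is attained, and $\sigma\kappa(P_2)\to2$ as $s\to0$.

For these data, the first inequality of [5, (3.4)] asserts that $\kappa(P_2)\le\sqrt2\,(1+s^{-2})^{1/2}$. When $c=4/5$ and $s=3/5$, the left side is $3$ and the right side is $\sqrt{68}/3<3$. That intermediate inequality is therefore false. The final bound of [5] is nevertheless correct, by Theorem 3.2.

## 5. Conclusion

In exact arithmetic and without rank deficiency, the equivalence of Simpler Block GMRES and Block GMRES follows from the identity (3.1), which compares the polynomials directly. Under the same assumptions, the condition number bound for the basis follows by restricting the basis matrix to one plane. Neither proof relies on a result from [5].
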